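# Optimal Joint Inference of Multiple Graphs from Logarithmically Many Stationary Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks must often be inferred from signals observed at their nodes. We consider $K$ related graphs on $N$ nodes, with signal covariances that are unknown polynomials of the adjacency matrices. We sharpen the robust recovery theorem of Navarro, Wang, Marques, Uhler, and Segarra, and show that their convex program, with its prescribed tolerance, can need order $N^3\log N$ signals. We then construct an estimator that needs order $\log(KN)$ signals per graph whenever a commutator condition number is bounded. It allows any number of graphs, unbalanced samples, sub-Gaussian signals, and polynomials of any degree, and its error counts shared edges only once. We prove that the condition number is bounded for fixed-degree polynomials on almost all regular graphs of large fixed degree and girth. A matching lower bound shows that the rate is minimax optimal. The estimator is combinatorial, but monotone parametric filters admit a polynomial-time method with logarithmic sample size.

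## I. Introduction

Learning a graph from nodal data requires a model that links the two. Graph stationarity asks only that the covariance be some polynomial of the adjacency matrix, and so covers correlation networks, Markov random fields, and linear diffusions. When several related networks are observed, one also hopes to gain accuracy by pooling their data.

Navarro et al. [1] proposed a convex program for this joint problem. Their main result [1, Theorem 2] bounds its error by $\gamma\epsilon$, where $\epsilon$ is a tolerance of order $N\sqrt{K\log N/n}$, $n$ is the total number of signals, and $\gamma$ depends on the data. It assumes Gaussian signals, balanced samples, $K=o(\log N)$, and $n\gg K^7\log^3N$.

Our goal is to find the best possible guarantee. The obstacle is that the commutator of a sample covariance with a candidate graph collects noise from about $N^2$ entries, however sparse the graph is. We remove this noise by subtracting the part of the commutator that no stationary covariance can explain.

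**Related work.** Graph inference from stationary signals goes back to [2]–[4]. De Castro, Espinasse, and Rochet [4] analyze an $\ell_0$-penalized commutator, and use sample splitting to calibrate a backward algorithm. Their recovery bound needs a covariance estimate that is accurate in Frobenius norm. Liu, Zhu, and So [5] prove consistency of a log-barrier formulation in terms of the operator-norm error of the sample covariance. Later formulations handle hidden nodes [6], fairness constraints [7], and Gaussian likelihoods [8]. Logarithmic sample sizes are classical when the graphs are known to be precision matrices [9]. For unknown polynomials, we know of no earlier guarantee that is informative for $n<N$, and of no minimax lower bound.

Our correction of the commutator adapts a min–max device from reinforcement learning and instrumental regression [10], [11]. Concentration over polynomial images is studied in [12]. Our conditioning result is a linear analogue of the robust asymmetry of random graphs [13], [14].

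**Contributions.**

i) We strengthen [1, Theorem 2] for the same program, and show the limits of that program (Theorem 1).

ii) As our main result, we obtain a squared error, weighted by sample sizes, of order $(s+K)\log(KN)$. Here $s$ counts the common edges and the individual deviations from them (Theorem 2).

iii) We show that the constant in this bound is dimension-free on typical regular graphs (Theorem 3) and that the rate is optimal (Theorem 4).

iv) We give a polynomial-time method for monotone parametric filters (Theorem 5).

**Paper outline.** Section II sets up the problem. Section III treats the convex program, Section IV contains Theorems 2–5, and Section V concludes. Three claims are proved in the appendix.

**Notation.** We write $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$, $|X|_1=\sum_{ij}|X_{ij}|$, and $[X,Y]=XY-YX$. The operator norm is $\|\cdot\|$, so that $\|[X,Y]\|_F\le2\|X\|\|Y\|_F$. Operations on $K$-tuples act componentwise, and for a tuple $\|X\|=\max_k\|X_k\|$. Unless stated otherwise, constants, including those hidden in $\lesssim$, depend only on the sub-Gaussian parameter $\nu$ defined next.

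### A. Fundamentals of graph signal processing

A *shift* is a symmetric $N\times N$ matrix with zero diagonal, where $N\ge2$. Its edges are the unordered pairs with nonzero entries. Its *degree* is the largest number of nonzero entries in a row.

A signal is *stationary* on a shift $S$ if it equals $Hw$, where $H$ is a polynomial in $S$. The entries of $w$ are independent, with mean zero, variance one, and sub-Gaussian norm at most $\nu$. The covariance is then $C=H^2$. Every centered Gaussian vector whose covariance is a polynomial in $S$ has this form.

Suppose that $W_k$ is the error of a sample covariance formed from $m_k$ such signals, that all signals are independent, and that $\|C_k\|\le\omega$. Put $\langle X,Y\rangle_m=\sum_km_k\langle X_k,Y_k\rangle$, with associated norm $\|\cdot\|_m$. For a fixed tuple $B$ of symmetric matrices, $\langle W,B\rangle_m$ is a centered quadratic form with diagonal blocks $H_kB_kH_k$. The Hanson–Wright inequality [15] therefore gives, for $t>0$,

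$$\mathbb P\Big(|\langle W,B\rangle_m|>c_0\omega\big(\sqrt t\,\|B\|_m+t\|B\|\big)\Big)\le2e^{-t}.\tag{1}$$

## II. Problem statement

Stationarity determines neither the scale nor the sign of a shift. We normalize shifts by $\|X\|_F^2=N$ and measure errors by

$$\rho(X,Y)=\min\{\|X-Y\|_F,\|X+Y\|_F\}.$$

For normalized shifts,

$$\rho(X,Y)\le\sqrt2\,\min_{\tau\in\mathbb R}\|X-\tau Y\|_F.\tag{2}$$

Let $\mathcal S=\mathcal S(d,s,b)$ consist of the tuples $X=(X_1,\dots,X_K)$ of normalized shifts of degree at most $d$, with $\|X\|\le b$, that can be written as

$$X_k=\tau_kX_0+D_k.\tag{3}$$

Here $\tau_k\in\mathbb R$, and the shifts $X_0,D_1,\dots,D_K$ have at most $s$ edges in total.

**Problem 1.** Given $K$ independent sets of i.i.d. signals, of sizes $n_1,\dots,n_K$, estimate $S=(S_1,\dots,S_K)$ under these assumptions:

- (AS1) The $k$th set is stationary on $S_k$, and its covariance satisfies $\|C_k\|\le\omega$.
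- (AS2) $S\in\mathcal S$.
- (AS3) For some $\kappa\in(0,\omega]$, we have $\|[C_k,X_k]\|_F\ge\kappa\,\rho(X_k,S_k)$ for all $X\in\mathcal S$ and all $k$.

**(AS1) Stationarity.** The polynomials are unknown and may differ across graphs. No bound on their degree, and no smoothness or monotonicity, is assumed.

**(AS2) Similarity among graphs.** Identical graphs are covered by $s=dN/2$ and unrelated graphs by $s=KdN/2$. For unweighted graphs without isolated nodes one can take $b=d$.

**(AS3) Identifiability.** Suppose that the only shifts of degree at most $d$ commuting with $C_k$ are the multiples of $S_k$. Since shifts of degree at most $d$ form a finite union of subspaces, (2) shows that (AS3) holds for some $\kappa>0$. A condition of this kind is needed: if another shift with simple spectrum commutes with $C_k$, then $C_k$ is also a polynomial in that shift.

## III. Convex solution and its limits

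This section uses only (AS1), with $S$ scaled as in [1] so that the first column of $S_1$ sums to one. Let $\hat C_k$ be the sample covariances and $n=\sum_kn_k$. For $\alpha_k>0$ and $\beta_{kk'}\ge0$, the program of [1] is the following minimization over shifts:

$$\begin{aligned}\min_X\ &\sum_k\alpha_k|X_k|_1+\sum_{k<k'}\beta_{kk'}|X_k-X_{k'}|_1\\ \text{s.t. }&\sum_k\|[\hat C_k,X_k]\|_F^2\le\epsilon^2,\qquad\sum_j(X_1)_{j1}=1.\end{aligned}\tag{4}$$

Let $x$ and $x^*$ collect the lower triangular entries of $X$ and $S$. With the matrices $R$ and $M$ of [1], the objective is $2\|Rx\|_1$ and the first constraint is $\|Mx\|_2\le\epsilon$. Let $\mathcal K$ be the support of $Rx^*$, and let $\omega_0$ be the largest diagonal entry among the matrices $C_k$ and $S_kC_kS_k$. Set $\Gamma=\sqrt{|\mathcal K|}\,\sigma_{\max}(R)\|R^\dagger\|_{1\to1}$.

For $\epsilon\ge cN\omega_0\sqrt{K\log N/n}$, [1, Theorem 2] states that with high probability

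$$\sum_k|\hat S_k-S_k|_1\le\gamma\epsilon,\qquad\gamma=\frac{4(2+\sqrt{|\mathcal K|})\,\Gamma}{\sigma_{\min}(M)}.\tag{5}$$

Following [16], let $\mathcal D$ be the cone generated by the vectors $x-x^*$ for which $x$ satisfies the equality constraint and $\|Rx\|_1\le\|Rx^*\|_1$. Let $\mu$ be the infimum of $\|Mv\|_2$ over unit vectors $v\in\mathcal D$. Clearly $\mu\ge\sigma_{\min}(M)$.

**Theorem 1.** *Every solution $\hat S$ of (4) has the following properties.*

*1) For a suitable constant $c$, suppose that $\min_kn_k\ge\log(KN)$ and $\epsilon\ge cN\omega_0\sqrt{(K+\log N)/\min_kn_k}$. Then, with probability at least $1-1/N$, $S$ is feasible and*
$$\sum_k|\hat S_k-S_k|_1\le8\Gamma\epsilon/\mu.$$

*2) Whenever $S$ is feasible, the bound in (5) satisfies $\gamma\epsilon\ge6\sum_k|S_k|_1$.*

*3) If the signals are Gaussian and $n_k=n/K$, then every edge of every $\hat S_k$ contains node 1, except with probability at most*
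$$\frac{8K\omega^2\,(1+K(N+1)/n)}{(N-1)\,\epsilon^2}.$$

**Proof.** 1) Fix $(i,j)$ and put $Y_k=\sqrt{n_k}\,[\hat C_k,S_k]_{ij}/\omega_0$. This is a normalized sum of centered sub-exponential variables, so Bernstein's inequality gives $\mathbb P(|Y_k|>y)\le2\exp(-c'\min\{y^2,y\sqrt{n_k}\})$.

Truncate $Y_k$ at a large constant times $\sqrt{n_k}$. With probability at least $1-1/(2N)$, no truncation occurs for any $i,j,k$. The truncated variables are sub-Gaussian and independent over $k$. Their sum of squares is thus $\lesssim K+\log N$ with probability at least $1-1/(2N^3)$. Summing over $(i,j)$ proves feasibility.

Now $v=\hat x-x^*$ lies in $\mathcal D$, so $\|v\|_2\le2\epsilon/\mu$. Optimality gives $\|Rv\|_1\le2\|(Rv)_{\mathcal K}\|_1$, whence $\|v\|_1\le2\Gamma\|v\|_2$. The error equals $2\|v\|_1$.

2) Feasibility gives $\sigma_{\min}(M)\|x^*\|_2\le\epsilon$. Also $\|x^*\|_1\le\|R^\dagger\|_{1\to1}\|Rx^*\|_1\le\Gamma\|x^*\|_2$. Hence $\gamma\epsilon\ge12\|x^*\|_1=6\sum_k|S_k|_1$.

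3) The objective is $2\sum_{i<j}\phi((X_1)_{ij},\dots,(X_K)_{ij})$ for a norm $\phi$ on $\mathbb R^K$. Let $z$ minimize $\phi$ subject to $z_1=1$. Clipping does not increase $\phi$, so we may take $z\in[0,1]^K$. By the equality constraint, the pairs containing node 1 contribute at least $2\phi(z)$ to the objective.

Let $T$ be the star at node 1 with all weights $1/(N-1)$. The tuple $(z_kT)_k$ has objective exactly $2\phi(z)$. If it is feasible, no solution can have an edge avoiding node 1. For Gaussian signals,
$$\mathbb E\hat C_k^2=(1+1/n_k)C_k^2+\operatorname{tr}(C_k)C_k/n_k.$$
Since $\|[\hat C_k,T]\|_F\le2\|\hat C_kT\|_F$ and $\|T\|_F^2=2/(N-1)$, Markov's inequality completes the proof. ∎

Under the hypotheses of [1], the tolerance in part 1 has the same order as theirs. Part 1 therefore implies their theorem, with fewer conditions and with a bound smaller by a factor of at least $1+\sqrt{|\mathcal K|}/2$. Replacing $\sigma_{\min}(M)$ by $\mu$ matters, because part 2 shows that (5) exceeds the error of the all-zero guess.

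Part 3 shows that a better analysis of (4) is not enough. If $K\le N$, $\omega/\omega_0$ is bounded, and $n=o(N^3\log N)$, the prescribed tolerance yields stars with probability tending to one.

## IV. Robust recovery and sample complexity

Take two disjoint subsets of $m_k=\lfloor n_k/2\rfloor$ signals from each set, with sample covariances $\hat C'_k$ and $\hat C''_k$. For $Y\in\mathcal S$, let $G_k(Y)$ be the orthogonal projection of $\hat C''_k$ onto the polynomials in $Y_k$. Explicitly,

$$G_k(Y)=\sum_P\frac{\langle\hat C''_k,P\rangle}{\operatorname{tr}P}\,P,$$

where $P$ runs over the spectral projectors of $Y_k$. Let $\mathcal G=\{G(Y):Y\in\mathcal S,\ \|G(Y)\|\le2\omega\}$, and define

$$J(X)=\|[\hat C',X]\|_m^2-\inf_{G\in\mathcal G}\|[\hat C'-G,X]\|_m^2.\tag{6}$$

Our estimator is any $\hat S\in\mathcal S$ with $J(\hat S)\le\inf_{\mathcal S}J+\omega^2$. If $\mathcal G$ is empty, we choose $\hat S$ arbitrarily. The estimator does not use $\kappa$.

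**Theorem 2.** *There is a constant $c$ with the following property. Let $\delta\in(0,1)$ and suppose that:*

*1) (AS1)–(AS3) hold;*

*2) $n_k\ge c(\omega/\kappa)^2\log(KN/\delta)$ for every $k$.*

*Then, with probability at least $1-\delta$,*

$$\sum_{k=1}^Kn_k\,\rho(\hat S_k,S_k)^2\le c\,\frac{b^2\omega^2}{\kappa^2}\Big((s+K)\log(KN)+\log\frac1\delta\Big).\tag{7}$$

**Proof.** Since $C_k$ is a polynomial in $S_k$, the eigenvalues of $G_k(S)-C_k$ are the numbers $\langle\hat C''_k-C_k,P/\operatorname{tr}P\rangle$. There are at most $KN$ of them in all, and $\|P/\operatorname{tr}P\|_F\le1$. By (1) and condition 2, with probability at least $1-\delta/2$,

$$\|G(S)-C\|\le\kappa/4.\tag{8}$$

In particular $G(S)\in\mathcal G$.

Put $W=\hat C'-C$, and let $t$ be a large constant times $(s+K)\log(KN)+\log(1/\delta)$. The following claim is proved in the appendix.

**Claim 1.** *With probability at least $1-\delta/2$,*
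$$|\langle W,B\rangle_m|\le3c_0\omega\big(\sqrt t\,\|B\|_m+t\|B\|\big)$$
*for all $B=[[G(Y),X],X]$ such that $X,Y\in\mathcal S$ and at least one of $X,Y$ equals $S$.*

Work on both events. Take such a pair with $G(Y)\in\mathcal G$, and set $Z=[G(Y),X]$. Then $\langle[W,X],Z\rangle_m=\langle W,B\rangle_m$, while $\|B\|_m\le2b\|Z\|_m$ and $\|B\|\le8\omega b^2$. Consequently,

$$2|\langle[W,X],Z\rangle_m|\le\tfrac19\|Z\|_m^2+E,\tag{9}$$

where $E$ is a constant times $b^2\omega^2t$. Expanding (6) gives

$$J(X)=\sup_{G\in\mathcal G}\Big\{2\langle[C+W,X],[G,X]\rangle_m-\|[G,X]\|_m^2\Big\}.$$

As $[C,S]=0$, inequality (9) yields $J(S)\le E$.

For an arbitrary $X\in\mathcal S$, choose $G=G(S)$ in the supremum. Write $U=[C,X]$ and $Z=[G(S),X]$. The matrix $G_k(S)-C_k$ commutes with $S_k$, so for either sign

$$Z_k-U_k=[G_k(S)-C_k,\ X_k\pm S_k].$$

By (8) and (AS3),
$$\|Z_k-U_k\|_F\le\tfrac\kappa2\,\rho(X_k,S_k)\le\tfrac12\|U_k\|_F.$$
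It follows that $2\langle U,Z\rangle_m-\|Z\|_m^2=\|U\|_m^2-\|Z-U\|_m^2\ge\frac34\|U\|_m^2$ and that $\frac19\|Z\|_m^2\le\frac14\|U\|_m^2$. Together with (9), this gives

$$J(X)\ge\tfrac12\|[C,X]\|_m^2-E.$$

Taking $X=\hat S$ yields $\|[C,\hat S]\|_m^2\le4E+2\omega^2$. Since $b\ge1$ and $n_k\le3m_k$, (AS3) now implies (7). ∎

The $KN$ unknown eigenvalues of the covariances add no term to (7). Their estimation error commutes with $S$, so it only perturbs $[C,X]$ by a fraction of its own size.

To compare with (5), let $n_k=n/K$ and choose the sign of each $\hat S_k$ correctly. The Cauchy–Schwarz inequality turns (7), with $\delta=1/N$, into

$$\sum_k|\hat S_k-S_k|_1\lesssim\frac{b\omega}{\kappa}\,K\sqrt{\frac{dN(s+K)\log(KN)}n}.$$

Suppose that $d$ and $b\omega/\kappa$ are bounded and $K\le N$. The right side is then of order $KN\sqrt{K\log N/n}$ for unrelated graphs, and $KN\sqrt{\log N/n}$ when $s=O(N)$. In (5), the factor $|\mathcal K|\epsilon/\omega_0$ alone is at least of order $KN^2\sqrt{K\log N/n}$.

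### A. Dimension-free conditioning

Theorem 2 gives a logarithmic sample size only if $\kappa/\omega$ does not decay with $N$. We now verify this for a natural ensemble. Call a $d$-regular graph with adjacency matrix $A$ *$\ell$-typical* if:

- (T1) Its girth exceeds $\ell$.
- (T2) $\|A-\frac dN\mathbf 1\mathbf 1^\top\|\le3\sqrt d$.
- (T3) For each $2\le j\le\ell$, after any two matchings are added to the graph, at most $9jN$ original edges lie on cycles of length at most $j$. Parallel edges are kept and count as cycles of length two.

**Theorem 3.** *For every $L\ge1$ there are $c_L>0$ and $\ell_L\ge7$ with the following property. Let $A$ be $\ell_L$-typical of degree $d\ge\ell_L$, and let $f(\lambda)=\sum_{l=0}^Lf_l\lambda^l$. Then every shift $X$ of degree at most $4d$ with $\langle X,A\rangle=0$ satisfies*

$$\|[f(A/\sqrt d),X]\|_F\ge c_L\max_{l\ge1}|f_l|\;\|X\|_F.\tag{10}$$

*Moreover, for fixed $d\ge\ell_L$, a uniformly random $d$-regular graph of girth greater than $\ell_L$ is $\ell_L$-typical with probability tending to one as $N\to\infty$.*

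**Proof.** Suppose that the first assertion fails. Then there is a sequence of $\ell$-typical graphs with $d\ge\ell\to\infty$, together with $X$ and $f$, such that $\|X\|_F=1$, $f_0=0$, $\max_l|f_l|=1$, and the left side of (10) tends to zero. Along a subsequence, $f$ converges to a polynomial $f^*$ of degree $q\ge1$.

Let $(\lambda_a,v_a)$ be orthonormal eigenpairs of $A/\sqrt d$. Let $\Lambda$ denote integration against the probability measure with mass $(v_a^\top Xv_{a'})^2$ at $(\lambda_a,\lambda_{a'})$. Then

$$\Lambda\big((f(\lambda)-f(\lambda'))^2\big)=\|[f(A/\sqrt d),X]\|_F^2\to0.\tag{11}$$

Let $A_i$ be the indicator matrix of pairs at distance $i$. For fixed $i$ and large girth, $A_2=A^2-dI$ and $AA_i=A_{i+1}+(d-1)A_{i-1}$ when $i\ge2$. Hence $d^{-i/2}A_i$ is a monic polynomial in $A/\sqrt d$, of degree $i$ and with the parity of $i$. Its coefficients converge to those of $U_i$, defined by $U_0=1$, $U_1=\lambda$, and $\lambda U_i=U_{i+1}+U_{i-1}$. Put

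$$\mu_{ij}=d^{-(i+j)/2}\langle X,A_iXA_j\rangle=\mu_{ji}.$$

The columns of $X$ have at most $4d$ nonzero entries, so $|\mu_{i0}|\le4d^{1-i/2}$. Also $\mu_{00}=1$. Thus each even marginal moment of $\Lambda$ is bounded along the sequence, and by Cauchy–Schwarz so is each mixed moment. Along a further subsequence, $\Lambda$ converges on polynomials to a functional $\Lambda^*$, and $\mu_{ij}\to\mu^*_{ij}=\Lambda^*(U_i(\lambda)U_j(\lambda'))$.

The next two claims are proved in the appendix. The second of them gives the last assertion of the theorem.

**Claim 2.** *If $\max\{i,j\}\ge7$, then $\mu^*_{ij}=0$.*

**Claim 3.** *For fixed $d,\ell\ge7$, a uniformly random $d$-regular graph of girth greater than $\ell$ is $\ell$-typical with probability tending to one.*

Since $\mu^*_{00}=1$, Claim 2 gives a largest $i$ such that $\mu^*_{ij}\ne0$ for some $j$. By (11) and Cauchy–Schwarz,

$$\Lambda^*\big((f^*(\lambda)-f^*(\lambda'))\,U_{i+q}(\lambda)\,U_j(\lambda')\big)=0.$$

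The recurrence shows that $f^*U_{i+q}$ equals $f^*_qU_i$ plus a combination of $U_{i'}$ with $i'>i$. By maximality of $i$, the left side is therefore $f_q^*\mu^*_{ij}\ne0$, a contradiction. ∎

For $S_k=A/\sqrt d$ and $C_k=f(S_k)$, apply (10) to the component of $X_k$ orthogonal to $A$. By (2), the inequality in (AS3) holds with $\kappa=c_L\max_{l\ge1}|f_l|/\sqrt2$. So for fixed $d$ and any fixed nonconstant $f$ of degree at most $L$, the ratio $b\omega/\kappa$ is bounded independently of $N$.

### B. A matching lower bound

**Theorem 4.** *Fix $d>\ell_1$ and $b=2\sqrt d$. There is $c>0$, depending only on $d$, such that the following holds for all large even $N$. Suppose that:*

*1) $dN/2\le s\le KdN/2$;*

*2) $\kappa\le c\omega$;*

*3) $n_k\ge(\omega/\kappa)^2\log N$ for every $k$.*

*Then for every estimator there is a Gaussian instance of (AS1)–(AS3) on which, with probability at least $1/2$,*
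$$\sum_kn_k\,\rho(\hat S_k,S_k)^2\ge c\,\frac{\omega^2}{\kappa^2}\,s\log N.$$

**Proof.** Fix an $\ell_1$-typical $(d-1)$-regular graph $A$, and let $h=\lfloor N/4\rfloor$. Choosing edges one at a time shows that at least $(N^2/16)^h/h!\ge(N/4)^h$ matchings of size $h$ avoid $A$. At most $2^h(2eN^2/h)^{h/2}$ of them share more than $h/2$ edges with a given one.

A greedy choice thus gives a family $\mathcal M$ with $\log|\mathcal M|\ge N\log N/10$ in which any two members share at most $h/2$ edges. Regard the members as normalized shifts. Then $\|Q\|\le2$ and $N\le\|Q-Q'\|_F^2\le2N$ for distinct $Q,Q'\in\mathcal M$.

Let $q=\min\{K,\lfloor2s/N\rfloor-d+1\}$, so that $q\ge s/(dN)$. For a small constant $a>0$, put $\varepsilon_k^2=a(\omega/\kappa)^2\log N/n_k\le a$ when $k\le q$, and $\varepsilon_k=0$ otherwise. Draw the $Q_k$ independently and uniformly from $\mathcal M$, and set

$$S_k=\sqrt{1-\varepsilon_k^2}\,\frac A{\sqrt{d-1}}+\varepsilon_kQ_k,\qquad C_k=\frac\omega2I+\frac{3\kappa}{c_1}S_k,$$

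where $c_1$ is the constant of Theorem 3 for $L=1$. Then $S\in\mathcal S$. By condition 2, the spectrum of $C_k$ lies in $[\omega/4,3\omega/4]$.

To check (AS3), take $X\in\mathcal S$ and choose $\tau$ so that $\Delta=X_k-\tau S_k$ is orthogonal to $A$. Its degree is at most $2d\le4(d-1)$. For small $a$, (10) and (2) give

$$\|[S_k,X_k]\|_F=\|[S_k,\Delta]\|_F\ge\Big(c_1\sqrt{1-\varepsilon_k^2}-4\varepsilon_k\Big)\|\Delta\|_F\ge\frac{c_1}3\rho(X_k,S_k).$$

Now let $k\le q$. Changing $Q_k$ affects only the $k$th data set. The resulting Kullback–Leibler divergence is at most a constant times $n_k(\kappa/\omega)^2\varepsilon_k^2N=aN\log N$. For small $a$, Fano's inequality shows that any decoder of $Q_k$ errs with probability at least $3/4$.

Decode by taking the candidate nearest to $\hat S_k$ in $\rho$. An error then forces $\rho(\hat S_k,S_k)\ge\varepsilon_k\sqrt N/2$. By Markov's inequality, at least $q/2$ errors occur with probability at least $1/2$. On that event the loss is at least $aq(\omega/\kappa)^2N\log N/8$. The same probability bound must hold for some fixed choice of the $Q_k$. ∎

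In this range, and for $K\le N$, Theorems 2 and 4 match up to a factor depending only on $d$. The minimax rate is $(\omega/\kappa)^2s\log N$. The construction also shows that $n_k$ must grow faster than $(\omega/\kappa)^2\log N$ for the relative error to vanish.

### C. Polynomial-time recovery for monotone filters

Fix $\theta\in(0,1)$. Let $\mathcal F$ be a finite set of functions $f:\mathbb R\to\mathbb R$ with $|f(0)|\le\omega$ and with all difference quotients in $[\theta\omega,\omega/\theta]$. Put $\eta_k=\sqrt{\log(KN)/n_k}$. In this subsection, constants may also depend on $d$, $b$, and $\theta$.

**Theorem 5.** *Suppose that:*

*1) (AS1) and (AS2) hold, and (AS3) holds for all normalized shifts $X_k$ of degree at most $d$;*

*2) for each $k$, some $f\in\mathcal F$ satisfies $\|C_k-f(S_k)\|\le\omega\eta_k$;*

*3) every $\eta_k$ is below a small constant.*

*Then an estimator computed from $|\mathcal F|$ convex programs per graph satisfies, with probability at least $1-1/N$,*
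$$n_k\,\rho(\hat S_k,S_k)^2\lesssim(\omega/\kappa)^2\big(N\log(KN)+\log|\mathcal F|\big)\quad\text{for all }k.$$

**Proof.** We drop the index $k$. For $f\in\mathcal F$ with antiderivative $F$, let $X_f$ minimize

$$\operatorname{tr}F(X)-\langle\hat C',X\rangle+\lambda|X|_1$$

over shifts with entries in $[-b,b]$. Here $\lambda$ is a large constant times $\omega\eta$. By (1), $\lambda$ bounds all entries of $\hat C'-C$ in absolute value, with probability at least $1-1/(2KN)$.

Expanding in the eigenbases of two symmetric matrices $X$ and $Y$ gives
$$\langle f(X)-f(Y),X-Y\rangle\ge\theta\omega\|X-Y\|_F^2,\qquad\|f(X)-f(Y)\|_F\le\frac\omega\theta\|X-Y\|_F.$$
Let $f$ be as in condition 2, and put $\Delta=X_f-S$. First-order optimality and the usual lasso argument [17] give

$$\theta\omega\|\Delta\|_F^2\le\langle\hat C'-f(S),\Delta\rangle+\lambda(|S|_1-|X_f|_1)\le\big(\omega\eta\sqrt N+2\lambda\sqrt{dN}\big)\|\Delta\|_F.$$

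Hence $\|\Delta\|_F\lesssim\eta\sqrt N$.

In each $X_g$, $g\in\mathcal F$, keep an edge only if it is among the $d$ largest in magnitude at both endpoints. Discard the result if its Frobenius norm is below $\sqrt N/2$, and otherwise normalize it to obtain $Y_g$. Then $\|Y_g\|\le2db$. The rows of $S$ are $d$-sparse, so pruning moves $X_f$ by at most $\sqrt2\|\Delta\|_F$. Thus $Y_f$ is retained, and $E_f=f(Y_f)-C$ satisfies $\|E_f\|_F\lesssim\omega\eta\sqrt N$.

Output the $Y_g$ that minimizes $\|g(Y_g)-\hat C''\|_F$. With $E_g=g(Y_g)-C$, this choice gives
$$\|E_g\|_F^2\le\|E_f\|_F^2+2\langle\hat C''-C,E_g-E_f\rangle.$$
The error matrices of all candidates are independent of $\hat C''$ and have operator norm $\lesssim\omega$. By (1) and a union bound over $\mathcal F$, with probability at least $1-1/(2KN)$,
$$\|E_g\|_F^2\lesssim\|E_f\|_F^2+\omega^2\log(KN|\mathcal F|)/n_k.$$
Finally, $\kappa\rho(Y_g,S)\le\|[C,Y_g]\|_F=\|[E_g,Y_g]\|_F\le4db\|E_g\|_F$. ∎

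For a compact family with boundedly many Lipschitz parameters, a grid of size polynomial in $\max_kn_k$ serves as $\mathcal F$. Functions on $[-b,b]$ are extended linearly, and decreasing functions are handled by changing the sign of $S_k$. This covers well-conditioned correlation, Markov random field, structural equation, and heat diffusion models with unknown parameters. For unrelated graphs with $K\le N$, bounded $\omega/\kappa$, and $\log|\mathcal F|\lesssim N\log N$, the rate matches Theorem 4.

## V. Conclusions

We determined the minimax rate for jointly inferring bounded-degree graphs from stationary signals. When the condition number is bounded, logarithmically many signals per graph suffice for arbitrary polynomials and any number of graphs.

Two questions remain open. First, we do not know how to minimize (6) efficiently, and our polynomial-time method requires monotone filters and does not pool data across graphs. Second, we have not determined the optimal dependence on $d$ and $b$ when they grow with $N$.

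## Appendix: Proofs of Claims 1–3

We use the following sign-pattern bound [18, Section 6.2]: a list of $r$ real polynomials of degree at most $D$ in $p$ variables takes at most $(50Dr)^p$ sign patterns in $\{-,0,+\}^r$. It yields a lemma in the spirit of [12].

**Lemma 1.** *Let $\xi$ be a random linear functional on a $P$-dimensional space with norm $\|\cdot\|_*$, and suppose that $\mathbb P(|\xi(z)|>\|z\|_*)\le2e^{-t}$ for each $z$. Let $\mathcal Z$ be the image of $\mathbb R^p$ under a polynomial map of degree at most $D$. Then, with probability at least $1-4(150DP^3)^pe^{-t}$, we have $|\xi(z)|\le3\|z\|_*$ for all $z\in\mathcal Z$.*

**Proof.** Use coordinates in an Auerbach basis, so that $\max_i|z_i|\le\|z\|_*\le\sum_i|z_i|$. Classify the points of $\mathcal Z$ by the signs of $Pz_i-jz_l$, for $i,l\le P$ and integers $|j|\le P$. There are at most $(150DP^3)^p$ classes. With the stated probability, $|\xi|\le\|\cdot\|_*$ holds at one fixed representative of each class and at each basis vector.

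Let $z\ne0$ have representative $z'$, and choose $l$ maximizing $|z_l|$. Then $z'_l\ne0$, and the vectors $v=z/z_l$ and $v'=z'/z'_l$ differ by at most $1/P$ in each coordinate. Since $\|v\|_*\ge1$,
$$|\xi(v)|\le\|v'\|_*+1\le\|v\|_*+2\le3\|v\|_*.\qquad∎$$

### A. Proof of Claim 1

Condition on $\hat C''$, which is independent of $W$. By (1), Lemma 1 applies to $\xi(B)=\langle W,B\rangle_m$, with $\|B\|_*=c_0\omega(\sqrt t\|B\|_m+t\|B\|)$ and $P\le KN^2$.

Put $p=s+K$. Choosing the supports in (3) covers $\mathcal S$ by the images of at most $(KN^2)^s$ quadratic maps $y\mapsto Y(y)$ on $\mathbb R^p$. Fix one of them. The tuple $[[G(S),Y(y)],Y(y)]$ is a polynomial of degree at most four in $y$.

For the tuples $[[G(Y(y)),S],S]$, consider the Gram determinants
$$g_{k,r}(y)=\det\big(\operatorname{tr}Y_k(y)^{i+j}\big)_{0\le i,j<r},\qquad1\le r\le N.$$
They have degree at most $2N^2$. The dimension $r_k$ of the space of polynomials in $Y_k(y)$ is the largest $r$ with $g_{k,r}(y)\ne0$. By the sign-pattern bound, $(r_1,\dots,r_K)$ takes at most $(100KN^3)^p$ values.

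Fix one such value. By Cramer's rule, $g_{k,r_k}(y)G_k(Y(y))$ agrees on the corresponding set with a polynomial of degree at most $2N^2$. After multiplication by the nonzero scalar $\prod_kg_{k,r_k}(y)$, the tuple $[[G(Y(y)),S],S]$ therefore lies in the image of a polynomial map of degree at most $2KN^2$.

The claimed inequality is invariant under scaling of $B$. We have used $(KN)^{O(p)}$ polynomial maps in all, so Lemma 1 bounds the failure probability by $(KN)^{O(p)}e^{-t}\le\delta/2$. ∎

### B. Proof of Claim 2

By symmetry, assume $i\ge j$ and $i\ge7$. Constants may depend on $i$ and $j$. We must show that

$$\langle X,A_iXA_j\rangle=\sum_{\substack{\operatorname{dist}(u,v)=i\\ \operatorname{dist}(u',v')=j}}X_{uu'}X_{vv'}=o\big(d^{(i+j)/2}\big).\tag{12}$$

We repeatedly use one consequence of Cauchy–Schwarz and $\|X\|_F=1$. If a family of nonzero terms contains each $(u,u')$ at most $p$ times and each $(v,v')$ at most $p'$ times, then its contribution is at most $\sqrt{pp'}$ in absolute value.

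For the whole sum we can take $p=p'=4d^{j+1}$, which proves (12) when $i\ge j+3$. So assume $j\ge i-2$. Let $\mathcal P$ be the geodesic from $u$ to $v$, and $\mathcal P'$ the geodesic from $u'$ to $v'$. Once the girth exceeds $2(i+j)$, these are unique and their union is a forest. There are three cases.

**The paths share no edge.** A greedy edge coloring splits $X$ into at most $8d$ pieces $X^\pi$ supported on disjoint matchings $\pi$. Consider the terms with $uu'\in\pi$ and $vv'\in\sigma$.

Add $\pi$ and $\sigma$ to the graph. The two paths and the two added edges form a closed walk of length $i+j+2$ that uses each edge of $\mathcal P$ exactly once. Each such edge thus lies on a cycle of at most that length. By (T3), $\mathcal P$ lies in a subgraph $H$ of $A$ with $O(N)$ edges, which depends only on $\pi$ and $\sigma$. These terms contribute at most $\|H\|^i\|X^\pi\|_F\|X^\sigma\|_F$.

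Let $V$ be the set of nodes of degree greater than $d^{1/3}$ in $H$, so that $|V|=O(Nd^{-1/3})$. By (T2), the part of $H$ inside $V$ has norm at most $d|V|/N+3\sqrt d$. The rest of $H$ is dominated entrywise by $B+B^\top$, where $B$ keeps the rows of $H$ outside $V$. The row sums of $B$ are at most $d^{1/3}$ and its column sums are at most $d$. Hence $\|H\|=O(d^{2/3})$.

Summing over $\pi$ and $\sigma$ gives $O(d^{1+2i/3})$. Since $i\ge7$, this is $o(d^{i-1})$, and $i-1\le(i+j)/2$.

In the remaining two cases, the paths share a segment of length $r\ge1$, which $\mathcal P$ traverses from $x$ to $y$. Let $\alpha,\beta$ be the lengths of $\mathcal P$ before and after this segment, and define $\alpha',\beta'$ likewise for $\mathcal P'$. These lengths take $O(1)$ values, so we fix them. Put $w=\alpha+\alpha'+\beta+\beta'$, so that $(i+j)/2=r+w/2$.

**The segment is traversed in opposite directions.** The geodesic from $u$ to $u'$ then contains the segment. So $(u,u')$ determines $x$ and $y$, and leaves at most $d^{\beta+\beta'}$ choices for $(v,v')$. Symmetrically, $(v,v')$ leaves at most $d^{\alpha+\alpha'}$ choices. The contribution is at most $d^{w/2}=o(d^{r+w/2})$.

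**The segment is traversed in the same direction.** As $X$ has zero diagonal, we may assume $\alpha+\alpha'\ge1$ and $\beta+\beta'\ge1$.

Let $z_x$ be the sum of $|X_{uu'}|$ over pairs at distance $\alpha+\alpha'$ whose geodesic reaches $x$ after $\alpha$ steps. Define $z'_y$ likewise from $\beta,\beta'$. Each pair counts toward at most one $x$. Hence $\|z\|_1\le\sqrt{4dN}$ and $\|z\|_2^2\le d^{\alpha+\alpha'}$, with the analogous bounds for $z'$. By (T2), the contribution is at most

$$z^\top A^rz'\le4d^{r+1}+(3\sqrt d)^rd^{w/2}.$$

This is $o(d^{r+w/2})$ when $w\ge3$.

When $w=2$, the contribution is exactly the sum of $X_{x_0x_1}X_{x_{r+1}x_{r+2}}$ over non-backtracking walks $x_0,\dots,x_{r+2}$. The same sum over all walks equals $h^\top A^rh$, where $h_x=\sum_uA_{xu}X_{xu}$. We have $\mathbf 1^\top h=\langle A,X\rangle=0$ and $\|h\|_2^2\le d$, so $|h^\top A^rh|\le(3\sqrt d)^rd$.

Each directed edge begins at most $(r+1)d^r$ walks that backtrack somewhere, and ends at most as many. These walks contribute at most $(r+1)d^r$. Both bounds are $o(d^{r+1})$, which proves (12). ∎

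### C. Proof of Claim 3

Generate the graph by pairing $dN$ half-edges uniformly at random, with $dN$ even. The probability that the girth exceeds $\ell$ has a positive limit, and conditionally on this event the graph is uniform [19]. By Friedman's theorem [20], the nontrivial eigenvalues of a random $d$-regular graph have modulus at most $2\sqrt{d-1}+1$ with probability tending to one. This gives (T2). It remains to show, for each $j\le\ell$, that a pairing is simple and violates (T3) with probability $o(1)$.

Suppose that matchings $\pi$ and $\sigma$ put more than $9jN$ original edges on cycles of length at most $j$. Choose one such cycle for each of these edges. Mark each original edge independently with probability $1/j$. A given edge is the only marked edge on its cycle with probability at least $j^{-1}(1-1/j)^{j-1}\ge1/(3j)$.

Hence there is a set $\mathcal R$ of $3N$ original edges with the following property. The endpoints of each edge of $\mathcal R$ are joined by a path of length less than $j$ that uses only $\pi$, $\sigma$, and original edges outside $\mathcal R$.

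We count the pairings with this property. There are at most $N^{2N}$ choices for $(\pi,\sigma)$ and at most $2^{dN}$ choices for the half-edges of $\mathcal R$. The other half-edges can be paired in $(dN-6N-1)!!$ ways. After that, each half-edge of $\mathcal R$ has at most $d(d+2)^j$ possible partners. Since $d\ge7$, the probability is at most

$$N^{2N}\,2^{dN}\big(d(d+2)^j\big)^{3N}\,\frac{(dN-6N-1)!!}{(dN-1)!!}\le e^{O(N)}N^{-N}\to0.\qquad∎$$
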